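# Simultaneous System Identification and Model Predictive Control with Optimal Dimension-Free Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a nonlinear system with unknown dynamics in a reproducing kernel Hilbert space can be controlled on a single trajectory with no dynamic regret and no curse of dimensionality. Regret is measured against a clairvoyant controller whose own cost may grow linearly with the horizon $T$. We assume that the true system is contracting and that its optimal control problem is gradient dominated. Neither property is required of the learned models. Under unmodeled disturbances of energy $W$ and sensor noise of energy $V$, a polynomial-time predictive controller has expected dynamic regret $\tilde{\mathcal O}\big((T(1+W+V))^{1/3}+W\big)$. The bound holds for every bounded smooth kernel and contains no information gain, state dimension, or number of features. We prove a matching lower bound for every $W$ and $V$. The minimax rate is therefore $T^{1/3}$ without noise and $T^{2/3}$ under persistent sensor noise, up to logarithms. Without gradient dominance, the algorithm still matches the worst near-stationary input sequence, while matching the global optimum at a dimension-free rate is impossible.

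## I. Introduction

A delivery drone or an inspection vehicle is rarely asked only to come to rest. It follows changing references and trades accuracy against energy, so even the best controller pays a cost at every step. The trade-off is shaped by unknown effects, such as drag, that depend on the state, the input, and many operating conditions at once.

Zhou and Tzoumas [1] proposed to learn such effects online in a reproducing kernel Hilbert space (RKHS) and to use the learned model in model predictive control (MPC). Their benchmark is a clairvoyant controller that experiences the disturbances caused by its own trajectory. Existing guarantees against optimal controllers mainly take two forms.

The first applies when the optimal cost is negligible. The bound in [1] is $\mathcal O(T^{3/4}+\sqrt{TW})$, where $W$ is the energy of the unmodeled noise, and its tightness is left open. The proof assumes that every candidate model can be regulated to zero cost, and it bounds the regret by the algorithm's total cost. Köhler [2] obtains sharper bounds for setpoint tracking. When the optimal cost is not negligible, the algorithm of [1] can have linear regret (Proposition 2).

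The second applies to general costs and uses optimistic exploration [3], [4]. These bounds scale with the kernel's information gain. That quantity grows rapidly with the dimension, and it is linear in $T$ if the robot keeps meeting new conditions. The methods also require a global solver for nonconvex planning problems.

In this paper, we obtain dimension-free regret for general smooth costs by learning how the trajectory responds to small changes of the input.

**Contributions.** We determine, up to logarithms, the dimension-free minimax dynamic regret of simultaneous system identification and MPC for contracting, gradient-dominated systems. We attain it in polynomial time.

*Description of the algorithm.* An MPC module improves a plan by gradient steps over a receding horizon of length $\mathcal O(\log^2T)$. It applies the plan with a small dither, and it occasionally applies an unfinished iterate of its solver. This makes the model accurate wherever the solver relies on it.

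*Approach of online system identification.* An identification module compares the measurements with the planned trajectory and correlates the residual with the dither. It thereby learns both the simulated states and their sensitivities to the input.

*Performance guarantee.* Corollary 1 and Theorem 2 give

$$\text{minimax dynamic regret}=\tilde\Theta\Big(\big(T(1+W+V)\big)^{1/3}+W\Big).$$

The upper bound is polynomial in the number of inputs and in the regularity constants. It has no other dependence on dimension.

*Technical assumptions.* We assume smoothness, contraction of the true system, and a margin between the benchmark's inputs and the saturation limits. Gradient dominance is used only to pass from stationary points to the global optimum. We need no persistent excitation or controllability, and the uncertainty need not be small. These assumptions and those of [1] do not imply each other.

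## II. Simultaneous System Identification and Model Predictive Control

We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial$ for the Jacobian with respect to $z=(x,u)$.

**Dynamics.** For $t=1,\dots,T$, with $T\ge3$,

$$x_{t+1}=F_t(z_t)\triangleq f_t(z_t)+h_t(z_t)+w_t(z_t),\qquad y_{t+1}=x_{t+1}+v_{t+1}.\tag{1}$$

Here $x_t\in\mathbb R^{d_x}$, the initial state $x_1$ is known, and $u_t$ lies in a compact convex set $\mathcal U\subset\mathbb R^{d_u}$. The controller measures $y_{t+1}$. The nominal dynamics $f_t$ are known, for example $f(x)+g(x)u$. The unknown dynamics are

$$h_t(z)=\alpha^\star\phi_t(z),$$

where $\phi_t$ is a known feature map into a Hilbert space $\mathcal H$ and $\alpha^\star:\mathcal H\to\mathbb R^{d_x}$ is an unknown linear map. This includes any RKHS function $h(s_t,z)$ with a known context $s_t$ of any dimension. The term $w_t$ is unknown and unmodeled.

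At time $t$, the controller knows $f_s$, $\phi_s$, and the costs $c_s$ for $s\le t+N$, where $N$ is the look-ahead horizon. All these functions, and $w_t$, are fixed before operation starts.

**Assumption 1 (Smoothness).** The maps $f_t,\phi_t,w_t,c_t$ are twice continuously differentiable on $\mathbb R^{d_x}\times\mathcal U$. On this set, a known $L\ge1$ bounds:

- $\|x_1\|$, $\|u\|$, and $\|\alpha^\star\|_F$;
- $\|f_t(0,u)\|$, $\|\phi_t\|$, $\|w_t\|$, and the norms of the first two derivatives of $f_t,\phi_t,w_t$;
- $\|\nabla c_t(0,u)\|$ and $\|\nabla^2c_t\|$.

For the unit-bandwidth Gaussian kernel, the feature map and its first two derivatives have norms $1$, $1$, and $\sqrt3$ in every dimension.

**Assumption 2 (Contraction of the True System).** There are a known $\rho\in(0,1)$ and a possibly unknown matrix $P$, with $I\preceq P\preceq L^2I$, such that $\partial_xF_t(z)^\top P\,\partial_xF_t(z)\preceq\rho^2P$ for all $t$ and $z$.

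**Assumption 3 (Noise).** Let $\omega_t^2\triangleq\sup_z(\|w_t(z)\|^2+\|\partial w_t(z)\|^2)$. The $v_t$ are independent and have zero mean. For known $W,V\in[0,T]$,

$$\sum_t\omega_t^2\le W,\qquad\sum_t\mathbb E\|v_t\|^2\le V.$$

We set $\Lambda\triangleq1+W+V$.

**Remark 1 (Discussion on Assumption 2).** Every stable linear time-invariant system satisfies Assumption 2 for suitable $L$ and $\rho$. For an unstable plant, (1) should describe the plant together with an inner feedback loop that makes it contracting, and $u$ is the command to that loop.

Throughout, $C$ denotes a quantity that may change from line to line and is bounded by a fixed polynomial in $L$, $d_u$, and $1/(1-\rho)$.

**Control Performance Metric.** For $u\in\mathcal U^T$, let $J(u)\triangleq\sum_{t=1}^Tc_t(x_t,u_t)$ along the trajectory of (1) generated by $u$. Fix a nonempty compact convex set $\mathcal U_0\subseteq\mathcal U$. We say that it has *margin* $\sigma$ if $\mathcal U_0+[-\sigma,\sigma]^{d_u}\subseteq\mathcal U$.

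**Definition 1 (Dynamic Regret).** For the applied inputs $u$,

$$\operatorname{Regret}_T^D\triangleq J(u)-J^\star,\qquad J^\star\triangleq\min_{u'\in\mathcal U_0^T}J(u').$$

The benchmark knows $h_t$, $w_t$, and $c_t$ for all $t$, and the disturbances react to its own trajectory. This is the regret of [1] whenever an optimal input sequence stays in $\mathcal U_0$.

By Lemma 1 in the Appendix, $\nabla J$ is $\ell$-Lipschitz for a known $\ell\in[1,C]$.

**Definition 2 (Gradient Dominance).** For $u\in\mathcal U_0^T$ and $\gamma\in(0,1/2]$, let

$$\operatorname{gap}(u)\triangleq\max_{u'\in\mathcal U_0^T}\big\{\nabla J(u)^\top(u-u')-2\ell\|u-u'\|^2\big\},\qquad J_\gamma\triangleq\max_{u\in\mathcal U_0^T}\Big\{J(u)-\frac{\operatorname{gap}(u)}{\gamma}\Big\}.\tag{2}$$

The problem is *$\gamma$-gradient dominated* if $J_\gamma=J^\star$.

The gap is nonnegative and vanishes exactly at stationary points. Hence $J_\gamma\ge J^\star$, and $J_\gamma$ decreases to the worst stationary value as $\gamma\to0$. Gradient dominance is the proximal Polyak–Łojasiewicz condition [5].

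**Remark 2 (Discussion on Gradient Dominance).** Suppose $J=H\circ\Psi$, where $\Psi$ maps $\mathcal U_0^T$ bijectively onto a convex set, $\Psi^{-1}$ is $L$-Lipschitz, and $H$ is $\mu$-strongly convex, as in [6]. Then gradient dominance holds with $\gamma=\min\{1/2,\mu/(10\ell L^2)\}$ (Appendix D). This covers every strongly convex $J$, and thus every system satisfying Assumptions 1–2 once a large enough quadratic input penalty is added. It also covers nonconvex problems, such as tracking with a linear plant whose actuator has an unknown nonlinear gain that is bounded away from zero and has unknown sign.

**Problem 1.** Choose each $u_t$ in polynomial time so that $\mathbb E\operatorname{Regret}_T^D$ is sublinear, uniformly in $d_x$, $\mathcal H$, and the feature maps.

## III. Algorithm

The algorithm has two tuning parameters, $\gamma\in(0,1/2]$ and a dither amplitude $\sigma\in[1/T,1]$. Set

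$$m=\Big\lceil\frac{2\log T}{1-\rho}\Big\rceil,\quad K=\Big\lceil\frac{\log T}{\gamma}\Big\rceil,\quad\beta=1-\gamma,\quad\tau_i=(K+2-i)m,\quad N=\tau_0.$$

Then $\rho^m\le T^{-2}\le\sigma^2$ and $\beta^K\le1/T$. Let $R=4L^3\sqrt{d_u}/(1-\rho)$ and $\operatorname{clip}(X)=X/\max\{1,\|X\|_F/R\}$.

### A. Receding-Horizon Planning

The *sensitivity* of a trajectory of (1) is $S_t=(S_t[1],\dots,S_t[m])$, where $S_t[k]=\partial x_t/\partial u_{t-k}$, and $S_t[k]=0$ if $k\ge t$. By the chain rule,

$$S_{t+1}=\partial F_t(z_t)Z(S_t),\qquad Z(S)\triangleq\begin{pmatrix}0&S[1]&\cdots&S[m-1]\\ I&0&\cdots&0\end{pmatrix}.\tag{3}$$

The planner maintains input sequences $u^0,\dots,u^K\in\mathcal U_0^T$, where $u^0$ is fixed arbitrarily. Let $\alpha_t$ be the estimate of $\alpha^\star$ available at time $t$. Stage $t$ of plan $i$ is simulated $\tau_i$ steps in advance, with the model $\hat F_t^i=f_t+\alpha_{t-\tau_i}\phi_t$. Starting from $\hat x_1^i=x_1$ and $\hat S_1^i=0$, and writing $\hat z_t^i=(\hat x_t^i,u_t^i)$,

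$$\hat x_{t+1}^i=\hat F_t^i(\hat z_t^i),\qquad\hat S_{t+1}^i=\operatorname{clip}\big(\partial\hat F_t^i(\hat z_t^i)Z(\hat S_t^i)\big).\tag{4}$$

Each plan is a projected gradient step from the previous one:

$$\hat g_t^i=\nabla_uc_t(\hat z_t^i)+\sum_{k=1}^{\min\{m,T-t\}}\hat S_{t+k}^i[k]^\top\nabla_xc_{t+k}(\hat z_{t+k}^i),\qquad u_t^{i+1}=\Pi_{\mathcal U_0}\Big(u_t^i-\frac{\hat g_t^i}{2\ell}\Big).\tag{5}$$

Since $\tau_i=\tau_{i+1}+m$, every quantity in (5) is available when it is needed.

At each time, the controller independently draws a uniform $\xi_t\in\{\pm1\}^{d_u}$ and an index $j_t\in\{0,\dots,K\}$ with probabilities

$$p_i=\frac{\beta^{K-1-i}}{8K^2m}\quad(i<K),\qquad p_K=1-\sum_{i<K}p_i.$$

It then applies

$$u_t=u_t^{I_t}+\sigma\xi_t,\qquad I_t=\min\{j_{t-m+1},\dots,j_t\}.\tag{6}$$

A gradient error at iterate $i$ affects the final plan with weight $\beta^{K-1-i}$. The controller therefore tests that iterate on the real system with a proportional probability.

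### B. Online Estimation of States and Sensitivities

Let $\boldsymbol\xi_t=(\xi_t,\dots,\xi_{t-m+1})$, and let $E_t^i$ be the event that $I_{t-m+1}=\dots=I_t=i$. On $E_t^i$, the estimate is updated by

$$\begin{aligned}r_t&=\hat x_{t+1}^i+\sigma\hat S_{t+1}^i\boldsymbol\xi_t-y_{t+1},\\ \psi_t&=\eta_0\,\phi_t(\hat z_t^i)+\frac{\eta_1}{\sigma}\,\partial\phi_t(\hat z_t^i)Z(\hat S_t^i)\boldsymbol\xi_t,\\ \alpha_{t+1}&=\operatorname{clip}\big(\alpha_t-r_t\psi_t^\top\big).\end{aligned}\tag{7}$$

The learning rates are

$$\eta=\frac1{C_1Nm},\qquad\eta_1=\frac{\eta\sigma}{\sqrt\Lambda},\qquad\eta_0=C_0\eta_1+\frac\eta\Lambda,\tag{8}$$

where $C_0,C_1\in[1,C]$ are fixed in Appendix B.

The second term of $\psi_t$ is the predicted response of the features to the dither. In a least-squares step, its size relative to the first term would be of order $\sigma$. Here it is amplified, so a small dither suffices for learning the sensitivities.

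Let $x_t^i$ and $S_t^i$ be the states and sensitivities that the true system would have under the inputs $u^i$.

**Proposition 1 (Estimation Error).** *Suppose Assumptions 1–3 hold and $\mathcal U_0$ has margin $\sigma$. Then*

$$\sum_{i=0}^Kp_i\,\mathbb E\sum_{t=1}^{T+1}\Big(\|\hat x_t^i-x_t^i\|^2+\|\hat S_t^i-S_t^i\|_F^2\Big)\le C\Big(\frac{Nm\sqrt\Lambda}{\sigma}+\sigma^2T+W\Big).$$

This controls the error of simulations over the entire horizon, even if the learned models are unstable.

### C. Algorithm for Problem 1

**Algorithm 1: Simultaneous Sensitivity Identification and MPC.**

1. Set $\alpha_t=0$ for $t\le1$. Execute lines 3–4 offline for $t=1-N,\dots,0$.
2. For each $t=1,\dots,T$, execute lines 3–6.
3. For $i=0,\dots,K$ such that $s=t+\tau_i\in[1,T]$, compute $u_s^i$ by (5) if $i\ge1$, and then $\hat x_{s+1}^i,\hat S_{s+1}^i$ by (4).
4. Draw $j_t$ and $\xi_t$.
5. Apply $u_t$ from (6) and measure $y_{t+1}$.
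6. If some $E_t^i$ holds, update by (7). Otherwise set $\alpha_{t+1}=\alpha_t$.

Each step uses $K+1$ model evaluations, $\mathcal O(Kmd_u)$ Jacobian–vector products, and $K$ projections onto $\mathcal U_0$. With $M$ features, the cost is linear in $M$. With an exact kernel, $\alpha_t$ is a sum of at most $t$ rank-one terms, which are evaluated through the kernel and its derivatives.

## IV. No-Regret Guarantee

The main theorem makes no convexity or dominance assumption.

**Theorem 1 (Dimension-Free Performance).** *Suppose Assumptions 1–3 hold, $\gamma\in(0,1/2]$, $\sigma\in[1/T,1]$, and $\mathcal U_0$ has margin $\sigma$. Then Algorithm 1 keeps $u_t\in\mathcal U$ and $\|x_t\|\le C$, and*

$$\mathbb E\,J(u)-J_\gamma\le\frac{C\log^7T}{\gamma^3}\Big(\frac{\sqrt\Lambda}{\sigma}+\sigma^2T+W\Big).\tag{9}$$

Define $\mathcal R_T\triangleq\big(T(1+W+V)\big)^{1/3}+W$.

**Corollary 1 (No Dynamic Regret).** *Suppose Assumptions 1–3 hold, $\mathcal U_0$ has margin $1/L$, and $T\ge3L^2$. Take $\sigma=L^{-1}(\Lambda/T^2)^{1/6}$.*

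*(i) If the problem is $\gamma$-gradient dominated, then*

$$\mathbb E\operatorname{Regret}_T^D\le C\gamma^{-3}\,\mathcal R_T\log^7T.$$

*(ii) If $J$ is convex, then the choice $\gamma=\frac12(\mathcal R_T/2T)^{1/4}$ gives*

$$\mathbb E\operatorname{Regret}_T^D\le C\,T^{3/4}\mathcal R_T^{1/4}\log^7T.$$

Part (i) gives $\tilde{\mathcal O}(T^{1/3})$ without noise. It gives $\tilde{\mathcal O}(T^{2/3})$ when $W=0$ and every measurement has noise of constant variance.

**Remark 3 (Random Fourier Features).** The approximation error of a finite feature set, which [1] assumes to be negligible, can be included in $w_t$. An error of size $\varepsilon$ in values and Jacobians contributes $\mathcal O(\varepsilon^2T)$ to $W$. The proof uses $\omega_t$ only on the bounded set of states in Lemma 1(i), so approximation on that set suffices.

## V. Optimality of the Guarantee

The lower bounds apply to every randomized controller, even one that knows all $f_t$, $\phi_t$, and $c_t$ in advance.

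**Theorem 2 (Matching Lower Bound).** *There are absolute constants $c,L_0,\gamma_0,T_0>0$ such that the following holds. For every $T\ge T_0$, all $W,V\in[0,T]$, and every controller, some instance has*

$$\mathbb E\operatorname{Regret}_T^D\ge c\,\mathcal R_T.$$

*The instance has $d_x=d_u=1$, a Gaussian kernel, and a fixed quadratic cost. It satisfies the hypotheses of Corollary 1(i) with $L=L_0$, $\rho=1/2$, and $\gamma=\gamma_0$.*

The contexts in Theorem 2 have a dimension that grows with $T$, and the information gain is linear in $T$. The theorem thus identifies the best rate that is uniform in the dimension. Faster rates may be possible for a fixed kernel on a fixed low-dimensional domain.

**Proposition 2 (Role of the Dither and of Gradient Dominance).**

*(i) On a noise-free instance satisfying the hypotheses of Corollary 1(i), the algorithm of [1], initialized at zero, has regret $\Omega(T)$.*

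*(ii) Without gradient dominance, every controller has expected regret $\Omega(T)$ on some instance satisfying Assumptions 1–3 with $W=0$, $V=1$, $\rho=1/2$, and $d_u,L=\mathcal O(\log T)$.*

By part (ii), $J_\gamma$ cannot be replaced by $J^\star$ in Theorem 1.

## VI. Related Work

*Adaptive control and adaptive MPC.* The analyses in [1], [2], [7] bound regulation or tracking errors. In particular, [2] bounds the cumulative squared setpoint error linearly in $W+V$, and treats soft state constraints and regional stabilization. We compete with a benchmark that has persistent cost, and our regret remains sublinear when $V$ is proportional to $T$. The mechanism behind Proposition 2(i) is the classical obstruction to closed-loop identification [8].

*Optimistic learning for control.* The methods in [3], [4] need no gradient dominance, and they handle persistent stochastic process noise against a causal benchmark. In exchange, they depend on the information gain and on global planning. Reductions to online regression give dimension-free rates for contextual bandits with finitely many actions [9]. For continuous actions and concave rewards, the rate in [10] deteriorates with the context dimension.

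*Learning derivatives.* That optimality requires correct plant gradients is the principle of modifier adaptation [11]. The closest work in idea is by Dong, Yang, and Ma [12]. They replace optimism by online prediction of gradients and Hessians, and they compete with the worst approximate local optimum. Our benchmark $J_\gamma$ follows theirs. Their setting is episodic, their planner maximizes globally, and their bound is typically of order $T^{3/4}\epsilon^{-2}$ against $\epsilon$-approximate local optima. Lin et al. [13] bound the local regret of policy optimization on one trajectory, using process noise to control Jacobian errors. To our knowledge, no earlier result gives the optimal dimension-free rate against the clairvoyant input sequence.

*Techniques.* The staggered gradient steps follow receding-horizon gradient control [14]. The passivity argument descends from output-error identification [15], which we extend to the sensitivity equations. Correlating with the dither is one-point gradient estimation [16]. Selecting a random iterate is common in nonconvex optimization [17], and we use it here to decide where data are collected. Theorem 2 uses the trade-off between information and regret found in [18]. Proposition 2(ii) is a standard hidden-bump argument [19].

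## VII. Conclusion

For smooth, contracting, gradient-dominated systems, the dimension-free minimax dynamic regret of simultaneous system identification and MPC is $\tilde\Theta\big((T(1+W+V))^{1/3}+W\big)$. Algorithm 1 attains it with first-order updates only.

The guarantee is in expectation and assumes known bounds on the noise energies. We have not optimized the logarithmic factors or tested the algorithm experimentally. Measurements influence the plan only through the learned model, so stabilization is left to the plant or its inner loop. Whether the same rate holds for systems that are merely stabilizable remains open.

## Appendix

For vectors in $\mathbb R^{d_x}$ and linear maps into $\mathbb R^{d_x}$, we write

$$\langle X,Y\rangle=\operatorname{tr}(X^\top PY),\qquad|X|=\langle X,X\rangle^{1/2}.$$

Then $\|X\|_F\le|X|\le L\|X\|_F$. Along a true trajectory, let $A_t=\partial_xF_t(z_t)$ and $B_t=\partial_uF_t(z_t)$. Assumption 2 gives $|A_tX|\le\rho|X|$ and $|F_t(x,u)-F_t(x',u)|\le\rho|x-x'|$.

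Let $\mathcal F_t$ be generated by $(j_s,\xi_s)_{s<t}$ and $(v_s)_{s\le t}$. The estimate $\alpha_t$ is $\mathcal F_t$-measurable, and $\tau_i\ge2m$. Therefore,

$$\alpha_{t-\tau_i},\ u_t^i,\ \hat x_{t+1}^i,\ \hat S_{t+1}^i,\ x_{t+1}^i,\ S_{t+1}^i\quad\text{are }\mathcal F_{t-2m}\text{-measurable}.\tag{10}$$

We denote the errors by

$$\Delta_t^i=\hat x_t^i-x_t^i,\qquad\Gamma_t^i=\hat S_t^i-S_t^i,\qquad\epsilon^i=\hat g^i-\nabla J(u^i).$$

### A. Proof of Theorem 1

We use three lemmas, proved in Appendix C. Let $\pi_i=\mathbb P(I_t=i)$, which does not depend on $t$.

**Lemma 1 (Regularity).**

*(i) All predicted states, and all true states under inputs in $\mathcal U$, have norm at most $C$. True sensitivities satisfy $|S_t[k]|\le C\rho^{k-1}$ and $|S_t|\le R-1$. Also, $|\alpha^\star|\le R-1$.*

*(ii) On $\mathcal U^T$, $\nabla J$ is $\ell$-Lipschitz for some $\ell\in[1,C]$, and $J(u)-J(u')\le CT$.*

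*(iii) Let $g_t(u)$ be the first expression in (5), evaluated with the true states and sensitivities under $u$. Then $g_t(u)$ depends only on $u_1,\dots,u_{t+m}$, and $\|g_t(u)-\nabla_{u_t}J(u)\|\le C\rho^m$.*

**Lemma 2 (Cost of Randomization).**

$$\mathbb E\,J(u)\le\sum_{i=0}^K\pi_i\,\mathbb E\big[J(u^i)+\ell\|u^i-u^K\|^2\big]+C\sigma^2T.$$

**Lemma 3 (Inexact Descent).** *On every sample path,*

$$\sum_{i=0}^K\pi_i\big[J(u^i)+\ell\|u^i-u^K\|^2\big]\le J_\gamma+C+32K^2m\sum_{i<K}p_i\|\epsilon^i\|^2.$$

It remains to bound $\epsilon^i$. By Lemma 1(i) and Assumption 1,

$$\|\hat g_t^i-g_t(u^i)\|\le C|\Delta_t^i|+C\sum_{k=1}^{\min\{m,T-t\}}\big(|\Gamma_{t+k}^i[k]|+\rho^{k-1}|\Delta_{t+k}^i|\big).$$

Square, apply the Cauchy–Schwarz inequality, and sum over $t$. Using $\sum_k|\Gamma_t^i[k]|^2=|\Gamma_t^i|^2$ and Lemma 1(iii), we obtain

$$\|\epsilon^i\|^2\le Cm\sum_t\big(|\Delta_t^i|^2+|\Gamma_t^i|^2\big)+C\rho^{2m}T.$$

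Combining this with Lemmas 2–3 and Proposition 1 gives

$$\mathbb E\,J(u)-J_\gamma\le CK^2m^2\Big(\frac{Nm\sqrt\Lambda}{\sigma}+\sigma^2T+W\Big).$$

Since $N\le3Km$ and $K^3m^4\le C\gamma^{-3}\log^7T$, this is (9). The input constraint follows from the margin, and the state bound is Lemma 1(i). ∎

### B. Proof of Proposition 1

We use two more lemmas, also proved in Appendix C.

**Lemma 4 (Clipping).** *Let $|Y|\le R-1$ and $X'=\operatorname{clip}(X)$. Then $\langle X-Y,X'-Y\rangle\ge|X'-Y|^2$, and hence $|X'-Y|\le|X-Y|$. Moreover, either $X'=X$ or $|X'-Y|\ge1$.*

**Lemma 5 (Response to the Dither).** *On $E_t^i$, we have $x_{t+1}=x_{t+1}^i+\sigma S_{t+1}^i\boldsymbol\xi_t+e_t$ with $|e_t|\le C\sigma^2$.*

The event $E_t^i$ depends only on $j_{t-2m+2},\dots,j_t$, and its probability $q_i$ does not depend on $t$. It occurs if $j_{t-m+1}=i$ and the other $2m-2$ indices equal $K$. Since $p_K\ge1-1/(8Km)$, we get $q_i\ge p_i/2$. For fixed $t$ the events are disjoint, so $\sum_iq_i\le1$. It therefore suffices to bound the finite quantities

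$$\mathsf X=\sum_iq_i\,\mathbb E\sum_{t=1}^{T+1}|\Delta_t^i|^2,\qquad\mathsf Y=\sum_iq_i\,\mathbb E\sum_{t=1}^{T+1}|\Gamma_t^i|^2.$$

*Step 1: Passivity.* Fix $i$ and drop the superscript, so that $z_t=(x_t^i,u_t^i)$ in this step. Define

$$\tilde\alpha_t=\alpha_{t-\tau_i}-\alpha^\star,\qquad a_t=\tilde\alpha_t\phi_t(\hat z_t),\qquad b_t=\tilde\alpha_t\,\partial\phi_t(\hat z_t)Z(\hat S_t).$$

Since $\hat F_t=F_t+\tilde\alpha_t\phi_t-w_t$,

$$|\Delta_{t+1}-a_t|=|F_t(\hat z_t)-F_t(z_t)-w_t(\hat z_t)|\le\rho|\Delta_t|+C\omega_t.\tag{11}$$

Let $\tilde\Gamma_{t+1}=\partial\hat F_t(\hat z_t)Z(\hat S_t)-S_{t+1}$ be the sensitivity error before clipping. By (3),

$$\tilde\Gamma_{t+1}-b_t=\big(0,A_t\Gamma_t[1],\dots,A_t\Gamma_t[m-1]\big)+\big(\partial F_t(\hat z_t)-\partial F_t(z_t)-\partial w_t(\hat z_t)\big)Z(\hat S_t).$$

Since $\|Z(\hat S_t)\|_F^2\le d_u+R^2$, it follows that

$$|\tilde\Gamma_{t+1}-b_t|\le\rho|\Gamma_t|+C(|\Delta_t|+\omega_t).$$

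Lemma 4 gives $\langle\tilde\Gamma_{t+1},\Gamma_{t+1}\rangle\ge|\Gamma_{t+1}|^2$. Its last claim, together with $|\tilde\Gamma_{t+1}|\le C$, gives $|\tilde\Gamma_{t+1}|\le C|\Gamma_{t+1}|$. Consequently,

$$\begin{aligned}\langle b_t,\Gamma_{t+1}\rangle&\ge|\Gamma_{t+1}|^2-\rho|\Gamma_t||\Gamma_{t+1}|-C(|\Delta_t|+\omega_t)|\Gamma_{t+1}|,\\ |b_t|&\le C\big(|\Gamma_{t+1}|+|\Gamma_t|+|\Delta_t|+\omega_t\big).\end{aligned}$$

Sum over $t$, using $\Gamma_1=0$, the bound $\sum_t|\Gamma_t||\Gamma_{t+1}|\le\sum_t|\Gamma_t|^2$, and Young's inequality. For any $\kappa\ge0$, this yields

$$\sum_{t=1}^T\big(\langle b_t,\Gamma_{t+1}\rangle-\kappa|b_t|\big)\ge\frac{1-\rho}2\sum_{t=1}^{T+1}|\Gamma_t|^2-C\Big(\sum_t|\Delta_t|^2+W+\kappa^2T\Big).\tag{12}$$

The same argument applied to (11) yields

$$\sum_{t=1}^T\big(\langle a_t,\Delta_{t+1}\rangle-\kappa|a_t|\big)\ge\frac{1-\rho}2\sum_{t=1}^{T+1}|\Delta_t|^2-C(W+\kappa^2T).\tag{13}$$

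*Step 2: Mean of the update.* Let $G_t=r_t\psi_t^\top$ if an update occurs at time $t$, and $G_t=0$ otherwise. On $E_t^i$, Lemma 5 gives

$$r_t=\Delta_{t+1}+\sigma\Gamma_{t+1}\boldsymbol\xi_t-e_t-v_{t+1},\qquad\langle\tilde\alpha_t,G_t\rangle=\Big\langle\eta_0a_t+\frac{\eta_1}\sigma b_t\boldsymbol\xi_t,\ r_t\Big\rangle.\tag{14}$$

The second identity holds for every $P$, which is why the algorithm need not know $P$.

By (10), $a_t,b_t,\Delta_{t+1},\Gamma_{t+1}$ are $\mathcal F_{t-2m}$-measurable. Moreover, $\mathcal F_{t-2m}$, $E_t^i$, $\boldsymbol\xi_t$, and $v_{t+1}$ are mutually independent. Since $\boldsymbol\xi_t$ has zero mean and identity covariance,

$$\mathbb E\big[\langle\tilde\alpha_t,G_t\rangle\,\big|\,\mathcal F_{t-2m},E_t^i\big]\ge\eta_0\big(\langle a_t,\Delta_{t+1}\rangle-C\sigma^2|a_t|\big)+\eta_1\big(\langle b_t,\Gamma_{t+1}\rangle-C\sigma|b_t|\big).$$

Define $\mathsf D=\sum_{t,i}\mathbb E\big[\mathbf 1_{E_t^i}\langle\alpha_{t-\tau_i}-\alpha^\star,G_t\rangle\big]$. Multiply the last inequality by $q_i$, sum, and apply (12)–(13):

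$$\mathsf D\ge\frac{1-\rho}2(\eta_0\mathsf X+\eta_1\mathsf Y)-C\eta_0(W+\sigma^4T)-C\eta_1(\mathsf X+W+\sigma^2T).$$

These constants do not depend on $C_0$ or $C_1$. Since $\eta_0\ge C_0\eta_1$, we can fix $C_0$ large enough that

$$\mathsf D\ge\frac{1-\rho}4(\eta_0\mathsf X+\eta_1\mathsf Y)-C\big(\eta_0W+\eta_0\sigma^4T+\eta_1\sigma^2T\big).\tag{15}$$

*Step 3: Size of the update.* By (8), $\|\psi_t\|^2\le C(\eta_0^2+m\eta_1^2/\sigma^2)\le Cm\eta^2/\Lambda$. Since $|G_t|=|r_t|\,\|\psi_t\|$ when an update occurs, (14) and the same independence give

$$\sum_t\mathbb E|G_t|^2\le\frac{Cm\eta^2}{\Lambda}\big(\mathsf X+\sigma^2\mathsf Y+\sigma^4T+V\big).\tag{16}$$

*Step 4: Telescoping.* By Lemma 4,

$$2\langle\alpha_t-\alpha^\star,G_t\rangle\le|\alpha_t-\alpha^\star|^2-|\alpha_{t+1}-\alpha^\star|^2+|G_t|^2.$$

Clipping is a projection in the Frobenius norm, so $|\alpha_{t+1}-\alpha_t|\le L|G_t|$. Replacing $\alpha_t$ by the delayed estimate therefore changes $\sum_t\langle\alpha_t-\alpha^\star,G_t\rangle$ by at most

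$$L\sum_t|G_t|\sum_{s=t-N}^{t-1}|G_s|\le LN\sum_t|G_t|^2.$$

Using (16) and $Nm\eta=1/C_1$, we obtain

$$\mathsf D\le C+\frac{C}{C_1}\cdot\frac\eta\Lambda\big(\mathsf X+\sigma^2\mathsf Y+\sigma^4T+V\big),$$

where $C$ does not depend on $C_1$.

By (8), $\eta/\Lambda\le\eta_0$, $\eta\sigma^2/\Lambda\le\eta_1$, and $\eta V/\Lambda\le1$. Fix $C_1$ large enough that the terms in $\mathsf X$ and $\mathsf Y$ are at most half of those in (15). Then

$$\eta_0\mathsf X+\eta_1\mathsf Y\le C\big(1+\eta_0W+\eta_0\sigma^4T+\eta_1\sigma^2T\big).$$

Finally, $\eta_0\ge\eta_1$, $\eta_0W\le C_0\eta_1W+1$, and $\eta_0\sigma^2\le(C_0+1)\eta_1$. Dividing by $\eta_1$ gives $\mathsf X+\mathsf Y\le C(1/\eta_1+W+\sigma^2T)$, which is the claim. ∎

### C. Proofs of Lemmas 1–5

**Proof of Lemma 1.** (i) We have $|F_t(x,u)|\le\rho|x|+C$. The same holds for $\hat F_t^i$, because $\hat F_t^i-F_t=(\alpha_{t-\tau_i}-\alpha^\star)\phi_t-w_t$ is bounded by $C$. Hence all states are bounded by $C$.

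Since $\|\partial F_t\|\le3L^2$, we have $|S_t[k]|\le3L^3\sqrt{d_u}\,\rho^{k-1}$. Summing over $k$ gives $|S_t|\le3R/4\le R-1$. Also, $|\alpha^\star|\le L^2\le R-1$.

(ii) Define the adjoint by $\chi_{T+1}=0$ and $\chi_t=\nabla_xc_t(z_t)+A_t^\top\chi_{t+1}$. Then $\nabla_{u_t}J=\nabla_uc_t(z_t)+B_t^\top\chi_{t+1}$. The matrix $A_t^\top$ is a $\rho$-contraction in the dual norm $|\cdot|_*$. Thus $\chi_t$ and $\nabla_{u_t}J$ are bounded by $C$, and $J(u)-J(u')\le CT$.

Let $\delta$ denote differences between two input sequences and their trajectories. Then

$$\begin{aligned}|\delta x_{t+1}|&\le\rho|\delta x_t|+C\|\delta u_t\|,\\ |\delta\chi_t|_*&\le\rho|\delta\chi_{t+1}|_*+C\|\delta z_t\|,\\ \|\delta\nabla_{u_t}J\|&\le C\big(\|\delta z_t\|+|\delta\chi_{t+1}|_*\big).\end{aligned}$$

Taking Euclidean norms over $t$, in this order, gives $\|\delta\nabla J\|\le C\|\delta u\|$.

(iii) The vector $g_t$ consists of the chain-rule terms of $\nabla_{u_t}J$ with lag at most $m$. The omitted terms sum to at most $\sum_{k>m}C\rho^{k-1}$. ∎

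**Proof of Lemma 2.** Let $d_t=u_t-u_t^K=u_t^{I_t}-u_t^K+\sigma\xi_t$. By Lemma 1,

$$J(u)\le J(u^K)+\sum_t\Big(g_t(u^K)^\top d_t+\frac\ell2\|d_t\|^2\Big)+C\rho^mT.$$

By (10), $g_t(u^K)$ and all $u_t^i$ are $\mathcal F_{t-m}$-measurable. The variables $I_t$ and $\xi_t$ are independent of $\mathcal F_{t-m}$ and of each other. Take expectations and replace $g_t$ by $\nabla_{u_t}J$ again:

$$\mathbb E\,J(u)\le\sum_i\pi_i\,\mathbb E\Big[J(u^K)+\nabla J(u^K)^\top(u^i-u^K)+\frac\ell2\|u^i-u^K\|^2\Big]+C(\sigma^2+\rho^m)T.$$

By smoothness, the first two terms in the bracket sum to at most $J(u^i)+\frac\ell2\|u^i-u^K\|^2$. The claim follows from $\rho^m\le\sigma^2$. ∎

**Proof of Lemma 3.** Let $\delta^i=u^{i+1}-u^i$ and $D_i=J(u^i)-J_\gamma$. Smoothness and Young's inequality give

$$D_{i+1}-D_i\le\big[(\hat g^i)^\top\delta^i+\ell\|\delta^i\|^2\big]-\frac\ell4\|\delta^i\|^2+\frac{\|\epsilon^i\|^2}\ell.$$

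By (5), the bracket is the minimum of $(\hat g^i)^\top\delta+\ell\|\delta\|^2$ over $u^i+\delta\in\mathcal U_0^T$. Since $(\epsilon^i)^\top\delta\le\ell\|\delta\|^2+\|\epsilon^i\|^2/(4\ell)$, the bracket is at most $-\operatorname{gap}(u^i)+\|\epsilon^i\|^2/(4\ell)$. By (2), $\operatorname{gap}(u^i)\ge\gamma D_i$. As $\ell\ge1$,

$$D_{i+1}\le\beta D_i-\frac\ell4\|\delta^i\|^2+2\|\epsilon^i\|^2.$$

Set $\lambda_k=\sum_{i>k}\pi_i\beta^{i-1-k}$ for $-1\le k<K$. Unrolling the recursion gives

$$\sum_i\pi_iD_i\le\lambda_{-1}D_0+\sum_{k=0}^{K-1}\lambda_k\Big(2\|\epsilon^k\|^2-\frac\ell4\|\delta^k\|^2\Big).\tag{17}$$

For $i<K$, a union bound gives $\pi_i\le mp_i=\beta^{K-1-i}/(8K^2)$. In particular, $\pi_K\ge1/2$. Since $\beta\ge1/2$, it follows that

$$\tfrac12\beta^{K-1-k}\le\lambda_k\le2\beta^{K-1-k}.$$

By the Cauchy–Schwarz inequality,

$$\sum_i\pi_i\|u^i-u^K\|^2\le K\sum_{k<K}\|\delta^k\|^2\sum_{i\le k}\pi_i\le\frac18\sum_{k<K}\beta^{K-1-k}\|\delta^k\|^2\le\frac14\sum_{k<K}\lambda_k\|\delta^k\|^2.$$

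Add $\ell$ times this inequality to (17). The terms in $\delta^k$ cancel. Finally, $D_0\le CT$, $\lambda_{-1}\le2/T$, and $2\lambda_k\le32K^2mp_k$ for $0\le k<K$. ∎

**Proof of Lemma 4.** Suppose $X'\ne X$. Then $X-X'$ is a positive multiple of $X'$, and $|X'|\ge\|X'\|_F=R\ge|Y|+1$. Hence $|X'-Y|\ge1$ and $\langle X',X'-Y\rangle\ge0$. Thus $\langle X-X',X'-Y\rangle\ge0$, which is the first claim. ∎

**Proof of Lemma 5.** Let $t_0=\max\{1,t-m+1\}$. On $E_t^i$, we have $u_s=u_s^i+\sigma\xi_s$ for $t_0\le s\le t$. Let $\check x$ be the true trajectory under these inputs, started from $x_{t_0}^i$ at time $t_0$. If $t_0=1$, then $\check x_{t+1}=x_{t+1}$. Otherwise, contraction gives $|x_{t+1}-\check x_{t+1}|\le C\rho^m\le C\sigma^2$.

The difference $d_s=\check x_s-x_s^i$ satisfies $d_{t_0}=0$ and $|d_{s+1}|\le\rho|d_s|+C\sigma$, so $|d_s|\le C\sigma$. With $A_s,B_s$ evaluated along $(x^i,u^i)$, Taylor's theorem gives

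$$|d_{s+1}-A_sd_s-\sigma B_s\xi_s|\le C\sigma^2.$$

Unrolling and summing the geometric series gives $|d_{t+1}-\sigma S_{t+1}^i\boldsymbol\xi_t|\le C\sigma^2$. ∎

### D. Proofs of Remark 2 and Corollary 1

In the setting of Remark 2, let $u^\star$ be optimal, $d=\|\Psi(u)-\Psi(u^\star)\|$, and $u'=\Psi^{-1}\big((1-\gamma)\Psi(u)+\gamma\Psi(u^\star)\big)$. Then $\|u-u'\|\le\gamma Ld$. Smoothness of $J$ and strong convexity of $H$ give

$$\operatorname{gap}(u)\ge J(u)-J(u')-\frac{5\ell}2\|u-u'\|^2\ge\gamma\big(J(u)-J^\star\big)+\gamma d^2\Big(\frac\mu4-\frac52\ell L^2\gamma\Big).\tag{18}$$

This proves Remark 2.

In Corollary 1, the bounds $1\le\Lambda\le3T$ and $T\ge3L^2$ imply $\sigma\in[1/T,1/L]$. Moreover, $\sqrt\Lambda/\sigma+\sigma^2T\le2L(T\Lambda)^{1/3}$. Part (i) now follows from Theorem 1.

For part (ii), apply (18) with $\Psi$ the identity and $\mu=0$. Since $d^2\le4L^2T$, we get $J_\gamma\le J^\star+C\gamma T$. The stated $\gamma$ is at most $1/2$ and balances $\gamma T$ against $\mathcal R_T/\gamma^3$. ∎

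### E. Proof of Theorem 2

Take $\mathcal U=[-2,2]$, $\mathcal U_0=[-1,1]$, and $x_1=0$. It suffices to prove the bound for each term of $\mathcal R_T$ separately. In each case we draw the instance at random before operation starts and bound the average regret.

*The term $W$.* Let $x_{t+1}=u_t+w_t$ and $c_t=x^2+u^2$, with independent uniform $w_t\in\{\pm\sqrt{W/T}\}$. For each $t<T$, a causal controller has $\mathbb E[u_t^2+x_{t+1}^2]\ge W/T$. The benchmark uses $u_t=-w_t/2$ and pays $W/(2T)$. The expected regret is at least $W/3$, and $J$ is strongly convex.

*The term $(T\Lambda)^{1/3}$: construction.* Let $\kappa>0$ be a small absolute constant, and set

$$\Lambda'=\max\{1,W,V\},\qquad n=\lceil(T\Lambda')^{1/3}\rceil,\qquad\varepsilon^2=\frac{\kappa^2n}T,\qquad a^2=\frac{\kappa^2\Lambda'}T.$$

For large $T$, we have $\varepsilon,a\le\kappa$ and $n\varepsilon^4/a^2\le8\kappa^2$.

Form $\lfloor(T-1)/n\rfloor$ consecutive groups of $n$ stages, and give each group $k$ an independent uniform $\theta_k\in\{\pm\varepsilon\}$. The remaining stages form a last group with $\theta_k=0$. Let $k(t)$ be the group of stage $t$, and set

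$$f_t=0,\qquad h_t(u)=\mathrm e^{-u^2/2}\big(\theta_{k(t)}u+\zeta_t\big),\qquad c_t=\tfrac12(x-1)^2+\tfrac12u^2.$$

Let $\nu_t$ be independent with density $p(\nu)=a^{-1}\cos^2(\pi\nu/2a)$ on $[-a,a]$. Set $\zeta_t=\nu_t$, $w_t=\nu_t$, or $v_{t+1}=\nu_t$, according to whether $\Lambda'$ equals $1$, $W$, or $V$, breaking ties arbitrarily. Set the other two sequences to zero. Assumption 3 holds because $\sum_t\nu_t^2\le\Lambda'$.

*RKHS norm.* Use the unit-bandwidth Gaussian kernel in $(s,u)$, with contexts $s_t=(\mathbf e_{k(t)},\mathbf e_t)\in\mathbb R^{2T}$ built from unit vectors. Let $U$ be the group indicator matrix. The Gram matrix of the contexts is

$$\mathsf K=\mathrm e^{-2}\mathbf 1\mathbf 1^\top+(\mathrm e^{-1}-\mathrm e^{-2})UU^\top+(1-\mathrm e^{-1})I\succeq\tfrac15(UU^\top+I).$$

A vector $y$ has an interpolant of squared norm at most $b$ if $yy^\top\preceq b\mathsf K$. Hence $U\theta$ and $\zeta$ have interpolants of squared norms at most $5\|\theta\|^2$ and $5\|\zeta\|^2$.

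The kernel is a product, and $\mathrm e^{-u^2/2}$ and $u\mathrm e^{-u^2/2}$ are orthonormal in the one-dimensional Gaussian RKHS. So $h$ can be represented with

$$\|\alpha^\star\|_F^2\le5(\|\theta\|^2+\|\zeta\|^2)\le10\kappa^2.$$

Assumption 1 thus holds with an absolute $L$. Assumption 2 holds because $\partial_xF_t=0$.

*Optimal inputs.* We have $J=\frac12+\frac12u_T^2+\sum_{t<T}Q_t(u_t)$, where

$$Q_t(u)=\tfrac12u^2+\tfrac12\big(h_t(u)+w_t-1\big)^2.$$

For small $\kappa$, $Q_t''\in[1/2,2]$ everywhere, so Remark 2 gives gradient dominance with an absolute $\gamma_0$. Moreover, $Q_t'(0)=\theta_{k(t)}(\zeta_t+w_t-1)$. Outside the last group, the minimizer $u_t^\star$ therefore has the sign of $\theta_{k(t)}$ and magnitude in $[\varepsilon/4,4\varepsilon]$. By strong convexity,

$$\operatorname{Regret}_T^D\ge\frac14\sum_{t<T}(u_t-u_t^\star)^2.\tag{19}$$

*Testing one group.* Fix a group other than the last. Condition on the controller's randomness and on all variables of the other groups. Each input in the group is then a deterministic function of the earlier measurements in the group.

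Given $u_t$, the measurement $y_{t+1}$ is equivalent to observing $\nu_t+\theta_k\bar u_t$, where $\bar u_t$ is either $u_t$ or $u_t\mathrm e^{-u_t^2/2}$. The function $\sqrt p$ is absolutely continuous, with $\int((\sqrt p)')^2=\pi^2/(4a^2)$. The Hellinger affinity of the two conditional laws, for $\theta_k=\pm\varepsilon$, is therefore at least

$$1-\frac12(2\varepsilon u_t)^2\frac{\pi^2}{4a^2}\ge1-\frac{5\varepsilon^2u_t^2}{a^2}.$$

Stop recording measurements just before $\sum u_t^2$ over the group would exceed $64n\varepsilon^2$. Along every stopped path, the one-step losses of affinity sum to at most $320n\varepsilon^4/a^2\le2560\kappa^2$. By backward induction, using $(1-b)(1-b')\ge1-b-b'$, the two laws of the stopped record have affinity at least $1-2560\kappa^2$. For small $\kappa$, their total variation distance is at most $1/2$.

Let $\mathcal B_\pm$ be the event that the record is stopped, or that at least half of the group's inputs satisfy $\pm u_t\le0$. Both events are determined by the stopped record, and at least one of them always occurs. Hence

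$$\mathbb P_{+\varepsilon}(\mathcal B_+)+\mathbb P_{-\varepsilon}(\mathcal B_-)\ge\tfrac12.$$

Suppose $\theta_k=\pm\varepsilon$ and $\mathcal B_\pm$ occurs. If the record is stopped, the triangle inequality gives $\sum(u_t-u_t^\star)^2\ge(8-4)^2n\varepsilon^2$ over the group. Otherwise, the sum is at least $(n/2)(\varepsilon/4)^2$.

By (19), each such group contributes at least $n\varepsilon^2/512$ to the expected regret. These groups cover at least $T/2$ stages for large $T$, so

$$\mathbb E\operatorname{Regret}_T^D\ge\frac{T\varepsilon^2}{1024}=\frac{\kappa^2n}{1024}\ge\frac{\kappa^2}{1024}\Big(\frac{T\Lambda}3\Big)^{1/3}.\qquad∎$$

### F. Proof of Proposition 2

(i) Take $f_t=0$, $h(u)=\kappa u\mathrm e^{-u^2/2}$, and $c_t=\frac12(x-1)^2+\frac12u^2$, with the input sets and $\kappa$ of Appendix E. Under the zero model, MPC selects $u_t=0$. The observed residual is $h(0)=0$, so the estimate never changes. As in Appendix E, $u_t^\star\ge\kappa/4$ for $t<T$. By (19), the regret is at least $\kappa^2(T-1)/64$.

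(ii) Let $d=\lceil9\log T\rceil$, $\mathcal U=[-2,2]^d$, $\mathcal U_0=[-1,1]^d$, $f_t=0$, and $c_t=(x-1)^2$. Let $v_t\sim\mathcal N(0,1/T)$ and $h_\theta(u)=\mathrm e^{-\|u-\theta\|^2/2}$, with $\theta$ uniform on $\{\pm1\}^d$. This function has Gaussian RKHS norm one. For every fixed $u$,

$$\mathbb E_\theta\,h_\theta(u)^2\le\Big(\frac{1+\mathrm e^{-1}}2\Big)^d\le T^{-3}.$$

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the inputs and measurements under $h=0$ and $h=h_\theta$. By the chain rule,

$$\mathbb E_\theta\operatorname{KL}(\mathbb P_0\|\mathbb P_\theta)=\frac T2\sum_t\mathbb E_0\mathbb E_\theta\,h_\theta(u_t)^2\le\frac1{2T}.$$

Under $\mathbb P_0$, the event $\max_th_\theta(u_t)\ge1/2$ has probability at most $4T^{-2}$ on average over $\theta$. By Pinsker's inequality, its average probability under $\mathbb P_\theta$ also tends to zero. Outside this event, the controller pays at least $1/4$ at each $t\ge2$, while the benchmark $u_t=\theta$ pays zero. ∎
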